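\documentclass[11pt,a4paper]{article}

\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[plain]{algorithm}
\usepackage{enumitem}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=0pt,topsep=3pt}

\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\Dmax}{\Delta_{\max}}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\sind}{\bm 1}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\by}[2]{\stackrel{\text{\tiny(#1)}}{#2}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Sharp Finite-Horizon Analysis of Softmax Policy Gradient\\ for Stochastic Bandits}
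\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We sharpen the analysis by \citet{L26dpg} of softmax policy gradient on $k$-armed stochastic bandits with horizon $n$ and gaps between $\Dmin$ and $\Dmax$.
When the optimal action is unique, a learning rate $\eta = O(\Dmin^2/(\Dmax \min(k, \log(n))))$ gives regret $O((\log(n) + k \log(e\Dmax/\Dmin))/\eta)$, in place of $O(k \log(k)\log(n)/\eta)$.
Lower bounds show that in general neither the regret bound nor the condition on the learning rate can be improved beyond constant factors.
\end{abstract}

\section{Introduction}

A learner plays $n$ rounds of a bandit with $k \leq n$ actions. Playing action $a$ returns a fresh sample from a distribution on $[0,1]$ with mean $\mu_a$.
We write $A_t$ and $Y_t$ for the action and reward in round $t$. The actions are chosen by softmax policy gradient with a constant learning rate (Algorithm~\ref{alg:pg}).

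\begin{algorithm}[h!]
\centering
\fbox{\begin{minipage}{12cm}
\textbf{input:} $\eta > 0$; start from $\theta_1 = \bm 0 \in \mathbb R^k$\\
\textbf{for} $t = 1,\ldots,n$:\\
\hspace*{1.5em} set $\pi_{t,a} = \exp(\theta_{t,a}) / \sum_{b=1}^k \exp(\theta_{t,b})$ for each $a$\\
\hspace*{1.5em} play $A_t \sim \pi_t$ and receive $Y_t$\\
\hspace*{1.5em} set $\theta_{t+1,a} = \theta_{t,a} + \eta (\sind_{A_t = a} - \pi_{t,a}) Y_t$ for each $a$
\end{minipage}}
\caption{Softmax policy gradient.}
\label{alg:pg}
\end{algorithm}

Label the actions so that $\mu_1 \geq \cdots \geq \mu_k$ and let $\Delta_a = \mu_1 - \mu_a$. The number of optimal actions is $k^\star$, and we assume $k^\star < k$.
The smallest and largest positive gaps are $\Dmin$ and $\Dmax$, their ratio is $\kappa = \Dmax/\Dmin$, and the regret is $\Reg_n = \sum_{t=1}^n \Delta_{A_t}$.
\citet{L26dpg} proved that $\E[\Reg_n] = O(k \log(k) \log(n)/\eta)$ for $\eta \leq \Dmin^2/(120 \Dmax \log(nk))$, and asked whether the logarithm in this condition is needed.
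Our main theorem reaches a stronger conclusion from a weaker hypothesis.

\begin{theorem}\label{thm:upper}
If $\displaystyle \eta \leq \frac{\Dmin^2}{64 \Dmax \min(8k, \log(nk))}$, then
\begin{align*}
\E[\Reg_n] \leq \frac{1}{\eta}\left[2 k^\star \log(1 + n \eta \Dmax) + 6 \sum_{a > k^\star} \log\left(1 + \frac{\Dmax}{\Delta_a}\right) + k + 1\right] \,.
\end{align*}
\end{theorem}

The learning rate may now be chosen independently of the horizon, and when $k^\star = 1$ the coefficient of $\log(n)/\eta$ falls from order $k \log(k)$ to $2$.
If also $\kappa = O(1)$, then the largest permitted learning rate gives regret $O(k \log(n)/\Dmin)$, which is the classical order for this problem \citep{LR85}.
For every $k^\star$ and $\kappa$ the regret is $O(k \log(n)/\eta)$, because either $n \Dmax \leq 1/\eta$ or $\kappa^2 \leq 1/(\eta\Dmax) \leq n$.

Two lower bounds accompany the theorem. The first shows that the regret bound has the right order when the optimal action is unique.
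Throughout, $c$ and $C$ denote small and large positive universal constants, which may change between appearances.

\begin{theorem}\label{thm:tight}
Suppose that $k^\star = 1$, $\eta \leq \Dmin^2/(2\Dmax)$ and $n \eta \Dmin \geq k \log(e\kappa)$.
\begin{enumerate}
\item On every such instance, $\E[\Reg_n] \geq c\,(k + \log(n \eta \Dmin))/\eta$.
\item If at least $k/4$ actions have gap $\Dmin$ and at least $k/4$ have gap $\Dmax$, then $\E[\Reg_n] \geq c\,(k \log(e\kappa) + \log(n \eta \Dmax))/\eta$.
\end{enumerate}
\end{theorem}

The second shows that the condition on the learning rate has the right order too.

\begin{theorem}\label{thm:rate}
Suppose that $k \geq 3$, $\Dmax \leq 1/2$, $\Dmin \leq c \Dmax$ and $\eta \leq c \Dmax / \log(k)$.
On the Bernoulli bandit with $\mu = (\frac12, \frac12 - \Dmin, \frac12 - \Dmax, \ldots, \frac12 - \Dmax)$,
\begin{align*}
\E[\Reg_n] \geq c \Dmin \exp\left(\min(k, \log(n)) - \frac{C \Dmin^2}{\eta \Dmax}\right) \,.
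\end{align*}
\end{theorem}

In this range, a learning rate that exceeds the threshold of Theorem~\ref{thm:upper} by a large enough constant factor incurs regret at least $c\Dmin \min(e^{k/2}, \sqrt{n})$.
This answers Lattimore's question. The logarithm can be replaced by $k$, but when $k \geq \log(n)$ it cannot be replaced by anything that is $o(\log(n))$.

\paragraph{Additional notation}
Conditional expectation given the history $\cF_t$ of rounds $1,\ldots,t$ is written $\E_t$, so $\theta_t$ is $\cF_{t-1}$-measurable.
For any process, $\dd X_t = X_{t+1} - X_t$. We put $R_t = \ip{\pi_t, \Delta}$, which gives $\E[\Reg_n] = \E[\sum_{t=1}^n R_t]$.
The optimal actions are summarised by $\pi^\star_t = \sum_{b \leq k^\star} \pi_{t,b}$ and the averages $\bar\pi_t = \pi_t^\star/k^\star$ and $\bar\theta_t = \frac{1}{k^\star}\sum_{b \leq k^\star} \theta_{t,b}$.
Note that $\Dmin(1 - \pi^\star_t) \leq R_t \leq \Dmax$. Lastly,
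\begin{align*}
L = \frac{\Dmin^2}{\eta \Dmax}\,, \qquad \gamma = \frac{\Dmin}{32 \eta}\,, \qquad \rho_a = \frac{\Delta_a}{\Dmax}\,, \qquad\text{so that } \gamma \rho_a \geq \frac{L}{32} \text{ for } a > k^\star \,.
\end{align*}
The index $t$ is dropped in calculations that concern a single round.

\section{Proof of Theorem~\ref{thm:upper}}

We call a round good if no suboptimal logit is noticeably above the average optimal logit. The proof has two parts.
In good rounds, a separate potential for each suboptimal action contracts at a rate proportional to the instantaneous regret.
Bad rounds are then counted in one of two ways: when $L \gtrsim \log(n)$ there are usually none, and when $L \gtrsim k$ their expected number is small over any horizon.

\begin{definition}
For $a > k^\star$ let $Z_{t,a} = \bar\theta_t - \theta_{t,a}$ and $z_a = 1/\gamma - \rho_a/2$. Define $G_{t,a} = \{Z_{t,a} \geq z_a\}$ and $G_t = \bigcap_{a > k^\star} G_{t,a}$.
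\end{definition}

We state four lemmas and postpone their proofs to Sections~\ref{sec:tech}--\ref{sec:recover}. The first describes one step of the algorithm, both in the logits and in the variables
\begin{align*}
u_{t,b} = \exp(-\theta_{t,b})\,, \qquad U_t = \frac{1}{k} \sum_{b=1}^k u_{t,b}\,, \qquad W_t = \sum_{b=1}^k \exp(\theta_{t,b})\,, \qquad \alpha_t = \frac{\eta}{W_t}\,.
\end{align*}
These are convenient because $\eta \pi_{t,b} u_{t,b} = \alpha_t$ does not depend on $b$.

\begin{lemma}\label{lem:tech}
Let $\eta \leq 1/2$. In every round and for every action $b$:
\begin{enumerate}
\item $\prod_{j=1}^k u_{j} = 1$ and $k \leq W \leq k U^{k-1}$.
\item $|\dd\theta_b| \leq \eta$, \ $\E_{t-1}[\dd\theta_b] = \eta \pi_b (R - \Delta_b)$ \ and \ $\E_{t-1}[(\dd\theta_b)^2] \leq \eta^2 \pi_b(1 - \pi_b)$.
\item $|\dd\bar\theta| \leq \eta$, \ $\E_{t-1}[\dd\bar\theta] = \eta \bar\pi R$ \ and \ $\E_{t-1}[(\dd\bar\theta)^2] \leq \eta^2 \bar\pi(1 - \pi^\star)$.
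\item $|\dd u_b| \leq 2\eta u_b$, \ $0 \leq \E_{t-1}[\dd u_b] - \alpha(\Delta_b - R) \leq \eta\alpha$ \ and \ $\E_{t-1}[(\dd u_b)^2] \leq 2 \eta \alpha u_b$.
\end{enumerate}
\end{lemma}

In a good round the drift of $Z_{t,a}$ dominates its variance, however large $Z_{t,a}$ may be. As a result, the probability of ever seeing a bad round has a bound that is free of $n$.

\begin{lemma}\label{lem:Z}
Let $\eta \leq \Dmin/64$ and $a > k^\star$.
\begin{enumerate}
\item On $G_{t,a}$, \ $\E_{t-1}[\dd Z_{t,a}] \geq \eta \pi_{t,a}\Delta_a/2$ \ and \ $\E_{t-1}[(\dd Z_{t,a})^2] \leq \E_{t-1}[\dd Z_{t,a}]/(4\gamma)$.
\item $\bbP(G_{t,a} \text{ fails for some } t \leq n) \leq \exp(1 - L/64)$.
\end{enumerate}
\end{lemma}

Next comes the potential that pays for the good rounds.

\begin{lemma}\label{lem:V}
Let $\eta \leq \Dmin/64$ and $a > k^\star$, and define $V_{t,a} = 1/(\exp(\max(Z_{t,a}, z_a)) - 1 + \rho_a)$. Then $V_{t,a} > 0$, $V_{1,a} \leq 1/\rho_a$ and
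\begin{align*}
\E_{t-1}[V_{t+1,a}] \leq V_{t,a}\left(1 - \frac{\eta \bar\pi_t R_t}{2} \sind_{G_{t,a}}\right) \,.
\end{align*}
\end{lemma}

The last lemma is the main technical step. It accounts for the time the algorithm needs to recover after a suboptimal action has taken the lead.

\begin{lemma}\label{lem:recover}
Let $\eta \leq \Dmin/(512 k)$ and $a > k^\star$. Then
\begin{align*}
\sum_{t=1}^n \bbP(G_{t,a}^c) \leq \frac{2}{\eta \Dmax} \left(1 + \frac{512 k}{L}\right)^k \exp\left(-\frac{L}{128}\right) \,.
\end{align*}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $n \geq k \geq 2$, the hypothesis implies that $\eta \leq \Dmin/64$. In good rounds we split $R_t = \sum_{a > k^\star} \pi_{t,a} R_t + \pi^\star_t R_t$ and treat the two terms separately.
Jensen's inequality gives $\bar\pi_t \geq \exp(\bar\theta_t)/W_t$, or equivalently
\begin{align}
\bar\pi_t \exp(-Z_{t,a}) \geq \pi_{t,a} \,. \label{eq:jensen}
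\end{align}
For the first term, fix $a > k^\star$. Then
\begin{align*}
\E_{t-1}[\dd \log(1 + V_{t,a})]
\by{a}{\leq} -\frac{\eta \bar\pi_t R_t V_{t,a}}{2(1 + V_{t,a})} \sind_{G_t}
= -\frac{\eta \bar\pi_t R_t}{2(\exp(Z_{t,a}) + \rho_a)} \sind_{G_t}
\by{b}{\leq} -\frac{\eta \pi_{t,a} R_t}{6} \sind_{G_t} \,.
\end{align*}
Here (a) combines Lemma~\ref{lem:V} with concavity of the logarithm, and (b) uses \eqref{eq:jensen} and the fact that $\rho_a \leq 1 \leq 2 \exp(Z_{t,a})$ on $G_t$. Summing over $t$,
\begin{align}
\eta \E\left[\sum_{t=1}^n \sind_{G_t} \pi_{t,a} R_t\right] \leq 6 \log(1 + 1/\rho_a) \,. \label{eq:sub}
\end{align}
For the second term, let $V_t = \sum_{a > k^\star} \Delta_a V_{t,a}$ and $\epsilon = k/(n\eta)$, so that $V_1/\epsilon \leq n\eta\Dmax$.
On $G_t$ we have $V_{t,a} \geq \exp(-Z_{t,a}) \geq \pi_{t,a}$ for all $a > k^\star$, and hence $V_t \geq R_t$. Therefore
\begin{align*}
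\E_{t-1}[\dd \log(1 + V_t/\epsilon)]
\by{a}{\leq} -\frac{\eta \bar\pi_t}{2} \cdot \frac{R_t V_t}{V_t + \epsilon} \sind_{G_t}
\by{b}{\leq} -\frac{\eta \bar\pi_t}{2} (R_t - \epsilon) \sind_{G_t} \,,
\end{align*}
with (a) as before and (b) because $R_t \epsilon/(V_t + \epsilon) \leq \epsilon$. Multiplying by $2k^\star$ and summing,
\begin{align}
\eta \E\left[\sum_{t=1}^n \sind_{G_t} \pi^\star_t R_t\right] \leq 2 k^\star \log(1 + n\eta\Dmax) + k \,. \label{eq:opt}
\end{align}
A bad round costs at most $\Dmax$, so \eqref{eq:sub} and \eqref{eq:opt} yield
\begin{align}
\eta \E[\Reg_n] \leq 2 k^\star \log(1 + n\eta\Dmax) + 6 \sum_{a > k^\star} \log(1 + 1/\rho_a) + k + \eta \Dmax \sum_{a > k^\star} \sum_{t=1}^n \bbP(G_{t,a}^c) \,. \label{eq:master}
\end{align}
By hypothesis, $L \geq 64 \log(nk)$ or $L \geq 512k$. In the former case Lemma~\ref{lem:Z}(ii) bounds the last term by $e \eta \Dmax \leq 1$.
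In the latter $\eta \leq \Dmin/(512k)$, and Lemma~\ref{lem:recover} bounds it by $2k\, 2^k e^{-4k} \leq 1$.
\end{proof}

\section{Proof of Lemma~\ref{lem:tech}}\label{sec:tech}

The coordinates of each update sum to zero, so $\sum_j \theta_j = 0$ and $\prod_j u_j = 1$. The AM--GM inequality then gives $W \geq k$.
Moreover, $W = \sum_b \prod_{j \neq b} u_j$, which is at most $k U^{k-1}$ by Maclaurin's inequality. This is (i).
Parts (ii) and (iii) are read off from $\dd\theta_b = \eta Y (\sind_{A = b} - \pi_b)$ and $\dd\bar\theta = \eta Y(\sind_{A \leq k^\star} - \pi^\star)/k^\star$, using $Y \in [0,1]$.
For (iv), write $\dd u_b = u_b(\exp(-\dd\theta_b) - 1)$ and apply (ii), the identity $\eta \pi_b u_b = \alpha$ and the inequalities
\begin{align}
0 \leq e^x - 1 - x \leq x^2 \quad \text{for } |x| \leq 1\,, \qquad (e^x - 1)^2 \leq 2x^2 \quad \text{for } |x| \leq 1/2 \,. \label{eq:exp}
\end{align}

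\section{Proof of Lemma~\ref{lem:Z}}\label{sec:Z}

Write $Z = Z_{t,a}$ and suppose that $G_{t,a}$ holds. Then $Z \geq -\rho_a/2$, and \eqref{eq:jensen} shows that $\bar\pi - \pi_a \geq -\rho_a \pi_a/2$. Since $\rho_a R \leq \Delta_a$,
\begin{align}
\E_{t-1}[\dd Z] = \eta\left[(\bar\pi - \pi_a) R + \pi_a \Delta_a\right] \geq \eta\left[(\bar\pi - \pi_a)_+ R + \frac{\pi_a \Delta_a}{2}\right] \,. \label{eq:drift}
\end{align}
For the second moment,
\begin{align*}
\E_{t-1}[(\dd Z)^2]
\by{a}{\leq} 2\eta^2\left[\bar\pi(1 - \pi^\star) + \pi_a\right]
\by{b}{\leq} \frac{2\eta^2}{\Dmin}\left[(\bar\pi - \pi_a)_+ R + 2\pi_a \Delta_a\right]
\by{c}{\leq} \frac{8\eta}{\Dmin} \E_{t-1}[\dd Z] \,,
\end{align*}
where (a) is Lemma~\ref{lem:tech}, (b) uses $\bar\pi \leq (\bar\pi - \pi_a)_+ + \pi_a$ and $1 - \pi^\star \leq \min(1, R/\Dmin)$, and (c) is \eqref{eq:drift}.
As $8\eta/\Dmin = 1/(4\gamma)$, this proves (i).

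Because $\gamma|\dd Z| \leq 2\gamma\eta \leq 1$, part (i) and \eqref{eq:exp} give $\E_{t-1}[\exp(-\gamma\, \dd Z)] \leq 1$ on $G_{t,a}$.
Thus $\exp(-\gamma Z_{t,a})$, stopped when $G_{t,a}$ first fails, is a non-negative supermartingale that starts at $1$.
At a failure its value exceeds $\exp(\gamma\rho_a/2 - 1) \geq \exp(L/64 - 1)$, and (ii) follows from Markov's inequality.

\section{Proof of Lemma~\ref{lem:V}}\label{sec:V}

The denominator of $V_{t,a}$ is at least $z_a + \rho_a \geq 1/\gamma$, and it is at least $\rho_a$ when $t = 1$.
If $G_{t,a}$ fails, then $V_{t,a}$ takes its largest possible value and cannot increase. So suppose that $G_{t,a}$ holds and let
\begin{align*}
\xi_t = \exp(Z_{t,a}) - 1 + \rho_a\,, \qquad h = \frac{\exp(Z_{t,a})}{\xi_t} = 1 + \frac{1 - \rho_a}{\xi_t} \,.
\end{align*}
Since $\xi_t \geq 1/\gamma$ and $\gamma \geq 2$, we have $1 \leq h \leq 3\gamma/2$ and $h|\dd Z| \leq 3\gamma\eta \leq 1/4$.
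Convexity of the exponential gives $\xi_{t+1} \geq \xi_t(1 + h\,\dd Z) > 0$. Also $V_{t,a} = 1/\xi_t$ and $V_{t+1,a} \leq 1/\xi_{t+1}$. Hence
\begin{align*}
\frac{\E_{t-1}[V_{t+1,a}]}{V_{t,a}}
\leq \E_{t-1}\left[\frac{1}{1 + h\,\dd Z}\right]
\by{a}{\leq} 1 - h \E_{t-1}[\dd Z] + \frac{4h^2}{3} \E_{t-1}[(\dd Z)^2]
\by{b}{\leq} 1 - \frac{h}{2} \E_{t-1}[\dd Z] \,,
\end{align*}
where (a) uses $1/(1+x) = 1 - x + x^2/(1+x)$, and (b) uses Lemma~\ref{lem:Z}(i) and $h \leq 3\gamma/2$.
To finish, combine the equality in \eqref{eq:drift} with $\Delta_a \geq \rho_a R$ and \eqref{eq:jensen}:
\begin{align*}
\E_{t-1}[\dd Z] \geq \eta R\left[\bar\pi - (1 - \rho_a)\pi_a\right] \geq \eta \bar\pi R\left[1 - (1 - \rho_a) e^{-Z}\right] = \frac{\eta\bar\pi R}{h} \,.
\end{align*}

\section{Proof of Lemma~\ref{lem:recover}}\label{sec:recover}

In bad rounds $Z_{t,a}$ may drift downwards, but $\exp(-\bar\theta_t) - u_{t,a}$ still drifts in the helpful direction, at a rate of about $\alpha_t \Delta_a$ or more.
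The obstacle is that $\alpha_t$ can be tiny. Lemma~\ref{lem:tech}(i) bounds $1/\alpha_t$ by a polynomial of degree $k-1$ in $u_t$, which suggests a potential of degree $k$.

Abbreviate $\rho = \rho_a$. The hypothesis says that $\gamma \geq 16k$. Define
\begin{align*}
B = \frac{16k}{\gamma\rho} \leq \frac{1}{\rho}\,, \qquad K = \frac{8}{\rho}\,, \qquad \lambda = \frac{K}{B} = \frac{\gamma}{2k} \geq 8 \,.
\end{align*}
Let $v_t = \exp(1/\gamma - \bar\theta_t)$ and $X_t = \log(v_t/u_{t,a}) = 1/\gamma - Z_{t,a}$, so that $G_{t,a} = \{X_t \leq \rho/2\}$. The potential is
\begin{align*}
H_t = \min\left(e^{\gamma X_t} N_t^k,\ e^{\gamma\rho/4} S_t^k\right)\,, \quad \text{where } N_t = U_t + B u_{t,a} \text{ and } S_t = N_t + K(v_t - u_{t,a})_+ \,.
\end{align*}
We will prove two drift inequalities:
\begin{enumerate}
\item If $X_t \leq \rho/2$, then $\E_{t-1}[e^{\gamma X_{t+1}} N_{t+1}^k] \leq e^{\gamma X_t} N_t^k$.
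\item If $X_t \geq \rho/4$, then $\E_{t-1}[S_{t+1}^k] \leq S_t^k - 2\eta\Dmax$.
\end{enumerate}
Let us first see why they suffice. If $X \leq \rho/4$, then the minimum defining $H$ is attained by its first argument, since $N \leq S$.
If $X > \rho/2$, then it is attained by the second, since $N \geq B u_a$ and Bernoulli's inequality give
\begin{align*}
(S/N)^k \leq \left(1 + \lambda(e^X - 1)\right)^k \leq e^{k\lambda X} = e^{\gamma X/2} \leq e^{\gamma X - \gamma\rho/4} \,.
\end{align*}
For $X \in (\rho/4, \rho/2]$ both (i) and (ii) apply. In every case we may bound $H_{t+1}$ by the argument that attains the minimum in round $t$, and so
\begin{align*}
\E_{t-1}[H_{t+1}] \leq H_t - 2\eta\Dmax e^{\gamma\rho/4} \sind_{G_{t,a}^c} \,.
\end{align*}
The lemma follows by summing over $t$, because $H_{n+1} \geq 0$, $H_1 \leq e(1+B)^k$ and $\gamma\rho \geq L/32$.

Both (i) and (ii) need the following consequences of Lemma~\ref{lem:tech}(iv), in which we use $\max(1,B) \leq 1/\rho$ and $\eta \leq \Delta_a/2$:
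\begin{align}
|\dd N| \leq 2\eta N\,, \qquad
\E_{t-1}[\dd N] \leq 3\alpha\Dmax\,, \qquad
\E_{t-1}[(\dd N)^2] \leq 4\eta\alpha(U + B^2 u_a) \leq \frac{4\eta\alpha N}{\rho} \,. \label{eq:N}
\end{align}

\paragraph{Proof of (i)}
Let $x = -\gamma\,\dd Z + k\,\dd N/N$, which satisfies $|x| \leq 2\gamma\eta + 2k\eta \leq 1$. In one round $e^{\gamma X}N^k$ is multiplied by at most $e^x$, and
\begin{align*}
\E_{t-1}[e^x]
&\by{a}{\leq} 1 - \gamma\E_{t-1}[\dd Z] + \frac{3k\alpha\Dmax}{N} + 2\gamma^2 \E_{t-1}[(\dd Z)^2] + \frac{8k^2\eta\alpha}{\rho N} \\
&\by{b}{\leq} 1 - \frac{\gamma}{2} \E_{t-1}[\dd Z] + \frac{4k\alpha\Dmax}{N}
\by{c}{\leq} 1 \,.
\end{align*}
Step (a) uses \eqref{eq:exp} and \eqref{eq:N}, and (b) uses Lemma~\ref{lem:Z}(i) and $8k\eta \leq \Delta_a$. For (c), Lemma~\ref{lem:Z}(i) gives
\begin{align*}
\E_{t-1}[\dd Z] \geq \frac{\eta\pi_a\Delta_a}{2} = \frac{\alpha\Delta_a}{2u_a} \geq \frac{B\alpha\Delta_a}{2N} = \frac{8k\alpha\Dmax}{\gamma N} \,.
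\end{align*}

\paragraph{Proof of (ii)}
Since $X_t \geq \rho/4 \geq 2\eta$, both $X_t$ and $X_{t+1}$ are non-negative. Hence $\dd S = \dd N + K(\dd v - \dd u_a)$, and $S \geq Bv$ shows that
\begin{align}
K u_a \leq K v \leq \lambda S \,. \label{eq:Kv}
\end{align}
Let $r = v\bar\pi W$ and $q = \Delta_a + (r-1)R$. Then $r \geq 1$ because $\bar\pi W \geq \exp(\bar\theta)$. It follows that $q \geq \Delta_a$ and
$r(1 - \pi^\star) \leq 1 + (r-1)R/\Dmin \leq q/\Dmin$.
Now $\dd v = v(\exp(-\dd\bar\theta) - 1)$ and $\eta v \bar\pi = r\alpha$, so Lemma~\ref{lem:tech}(iii) and \eqref{eq:exp} give
\begin{align}
|\dd v| \leq 2\eta v\,, \qquad \E_{t-1}[\dd v] \leq -r\alpha R + \frac{\eta\alpha q}{\Dmin}\,, \qquad \E_{t-1}[(\dd v)^2] \leq \frac{2\eta\alpha q v}{\Dmin} \,. \label{eq:v}
\end{align}
We combine \eqref{eq:N}--\eqref{eq:v} with Lemma~\ref{lem:tech}(iv). Using $Kq \geq 8\Dmax$ in the first line and $12/\rho \leq K\lambda$ in the second,
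\begin{align*}
\E_{t-1}[\dd S] &\leq 3\alpha\Dmax - K\alpha q\left(1 - \frac{\eta}{\Dmin}\right) \leq -\frac{K\alpha q}{2} \,, \\
\E_{t-1}[(\dd S)^2] &\leq \frac{12\eta\alpha N}{\rho} + \frac{12K^2\eta\alpha q v}{\Dmin} \leq \frac{13\lambda\eta}{\Dmin} K\alpha q S \leq \frac{K\alpha q S}{4k} \,.
\end{align*}
The last step holds because $\lambda\eta/\Dmin = 1/(64k)$. Furthermore, $k|\dd S|/S \leq 2k\eta(1 + 2\lambda) \leq 1$. So by \eqref{eq:exp},
\begin{align*}
\E_{t-1}[S_{t+1}^k] \leq S^k\, \E_{t-1}\left[e^{k\,\dd S/S}\right] \leq S^k - \frac{K\alpha q}{4}\, k S^{k-1} \leq S^k - 2\eta\Dmax \frac{kS^{k-1}}{W} \,.
\end{align*}
Finally, $kS^{k-1} \geq kU^{k-1} \geq W$ by Lemma~\ref{lem:tech}(i), which proves (ii).

\section{Proof of Theorem~\ref{thm:tight}}\label{sec:tight}

The idea is that the logits cannot move far without the learner paying regret. Let $\tau \leq n+1$ be a random time with $\{t < \tau\} \in \cF_{t-1}$ for all $t$.
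If $X_t$ is a function of $\theta_t$ with $X_1 = 0$, then the Doob decomposition and Cauchy--Schwarz give
\begin{align}
\E|X_\tau| \leq \E\left[\sum_{t < \tau} |\E_{t-1}[\dd X_t]|\right] + \E\left[\sum_{t < \tau} \E_{t-1}[(\dd X_t)^2]\right]^{1/2} \,. \label{eq:doob}
\end{align}
Since $k^\star = 1$ and $\eta \leq \Dmin$, every action $b$ satisfies $\eta(1 - \pi_{t,b}) \leq R_t + \Delta_b$. By Lemma~\ref{lem:tech}(ii),
\begin{align}
\E|\theta_{\tau,b}| \leq \Lambda_b(\tau) + \sqrt{\Lambda_b(\tau)}\,, \qquad \text{where } \Lambda_b(\tau) = \eta\E\left[\sum_{t < \tau} \pi_{t,b}(R_t + \Delta_b)\right] \,. \label{eq:move}
\end{align}

\paragraph{Proof of (i)}
Fix $\ell \geq 1$ and let $\tau$ be the first round with $\theta_{t,1} \geq \ell$, or $n+1$ if there is none. For $t < \tau$ we have $\pi_{t,1} \leq e^\ell/k$ because $W_t \geq k$.
Since the logits sum to zero, some suboptimal logit is at least $-\ell$, and so also $R_t \geq \Dmin e^{-2\ell}/2$.

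If $\Lambda_1(\tau) \leq \ell/8$, then \eqref{eq:move} and Markov's inequality show that $\bbP(\tau = n+1) \geq 1/2$.
Otherwise $\ell/8 < \Lambda_1(\tau) \leq \eta\min(1, e^\ell/k)\E[\Reg_n]$. Therefore
\begin{align*}
\E[\Reg_n] \geq \min\left(\frac{n\Dmin e^{-2\ell}}{4},\ \frac{\ell\max(1, ke^{-\ell})}{8\eta}\right) \,.
\end{align*}
The choice $\ell = 1$ gives $ck/\eta$, and $\ell = 1 + \frac14\log(n\eta\Dmin)$ gives $c\log(n\eta\Dmin)/\eta$.

\paragraph{Proof of (ii)}
In view of (i), we only need to prove that $\E[\Reg_n] \geq ck\log(\kappa)/\eta$ when $\kappa$ exceeds a large constant. Let $\ell = \frac14\log(\kappa) \geq 1$ and $\Lambda = 8\eta\E[\Reg_n]/k$.
We are done if $\Lambda > \ell/100$, so assume the opposite.
Because $\sum_j \Lambda_j(n+1) = 2\eta\E[\Reg_n]$, there are actions $a$ and $b$ with $\Delta_a = \Dmin$, $\Delta_b = \Dmax$ and $\Lambda_a(n+1), \Lambda_b(n+1) \leq \Lambda$.
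Let $\tau$ be the first round in which
\begin{align*}
\max(|\theta_{t,a}|, |\theta_{t,b}|) \geq \ell \qquad \text{or} \qquad |\theta_{t,1} - \theta_{t,a}| \geq 1\,,
\end{align*}
or $n+1$ if there is none. By \eqref{eq:move}, the first condition holds at $\tau$ with probability at most $2(\Lambda + \sqrt\Lambda)/\ell \leq 1/4$.

For the second condition, note that $u_{t,1}, u_{t,a}, u_{t,b} \in [ce^{-\ell}, Ce^\ell]$ for $t \leq \tau$. Let $s = \E[\sum_{t < \tau}\alpha_t]$.
Lemma~\ref{lem:tech}(iv) gives $(\Dmax - \eta)s \leq \E[u_{\tau,b} - u_{\tau,1}]$, and hence $s \leq Ce^\ell/\Dmax$. The same lemma and \eqref{eq:doob} then give
\begin{align*}
\E|u_{\tau,a} - u_{\tau,1}| \leq 2\Dmin s + \sqrt{C\eta e^\ell s} \leq Ce^\ell/\kappa \,,
\end{align*}
where we used $\eta/\Dmax \leq \kappa^{-2}$. The second condition forces $|u_{\tau,a} - u_{\tau,1}| \geq ce^{-\ell}$, so its probability is at most $Ce^{2\ell}/\kappa = C/\sqrt\kappa \leq 1/4$.
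Thus $\bbP(\tau = n+1) \geq 1/2$. For $t < \tau$ we have $\pi_{t,1} \leq e\pi_{t,a}$ and $R_t \geq \Dmin/4$. We conclude that $\E[\Reg_n] \geq n\Dmin/8 \geq k\log(\kappa)/(8\eta)$.

\section{Proof of Theorem~\ref{thm:rate}}\label{sec:rate}

We lower the mean of the first action for a short initial period, show that the algorithm then becomes trapped, and pay for the modification with a change of measure. Define
\begin{align*}
\sigma_t = \Dmax\sum_{i < t}\alpha_i\,, \qquad \omega = \sqrt{\eta/\Dmax}\,, \qquad \epsilon = 432(\Dmin + \omega\Dmax) \,.
\end{align*}
Taking $c$ small enough in the hypotheses ensures that $\max(\eta, \Dmin, \epsilon) \leq \Dmax/20$, $\omega \leq 1/500$ and $\dd\sigma_t \leq 1/100$.
Call round $t$ \emph{tilted} if $\sigma_t < 1/4$ and $u_{t,1} \geq 1/2$.
Let $\bbQ$ be the law of the $n$ rounds when the Bernoulli mean of action $1$ is $1/2 - \epsilon$ in tilted rounds and everything else is unchanged.
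The mean vector in round $t$ under $\bbQ$ is denoted by $\nu_t$ and is $\cF_{t-1}$-measurable.

\paragraph{Step 1: Concentration}
Let $\tau$ be the first round in which $\sigma_t \geq 6$ or $\max_b u_{t,b} > 10$ or $t = n$.
Lemma~\ref{lem:tech}(iv) concerns a single round, so it holds under $\bbQ$ with $\ip{\pi_t, \nu_t} - \nu_{t,b}$ in place of $\Delta_b - R_t$. Hence, for $t \leq \tau$,
\begin{align}
u_{t,b} = 1 + \sum_{i < t}\alpha_i\left(\ip{\pi_i, \nu_i} - \nu_{i,b} + \beta_{i,b}\right) + M_{t,b} \,, \label{eq:decomp}
\end{align}
where $\beta_{i,b} \in [0,\eta]$ and $(M_{t,b})_t$ is a $\bbQ$-martingale started at zero and stopped at $\tau$.
Its increments are at most $40\eta$ in magnitude, and its predictable quadratic variation is at most $20\eta\sigma_\tau/\Dmax \leq 125\omega^2$.

By the inequality of \citet{F75}, a martingale started at zero, with increments bounded in magnitude by $g$ and predictable quadratic variation at most $w$, leaves $[-x,x]$ with probability at most $2\exp(-x^2/(2w + 2gx))$.
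For $x \leq 1/10$ this gives $\bbQ(\max_t |M_{t,b}| > x) \leq 2\exp(-x^2/(260\omega^2))$. Since $\omega^2 \leq c/\log(k)$, a union bound shows that $\bbQ(E) \geq 1/2$, where
\begin{align*}
E = \left\{\max_{t}|M_{t,b}| \leq 1/10 \text{ for all } b\,, \text{ and } \max_t |M_{t,b}| \leq 50\omega \text{ for } b \in \{1,2\}\right\} \,.
\end{align*}

\paragraph{Step 2: The trap}
Suppose that $E$ holds and $t \leq \tau$. By \eqref{eq:decomp}, $|u_{t,b} - 1| \leq 1.05\sigma_t + 0.1$ for all $b$. In particular $\max_b u_{\tau,b} < 10$, so $\tau = n$ or $\sigma_\tau \geq 6$.
If $\sigma_t < 1/4$, then $u_{t,1} \geq 1/2$, which means that round $t$ is tilted and $\pi_{t,1} = 1/(u_{t,1}W_t) \leq 2/k \leq 2/3$.
If $\sigma_t \geq 1/4$, then \eqref{eq:decomp} and $\eta \leq \omega\Dmax$ give
\begin{align}
u_{t,1} - u_{t,2} \geq \frac{\epsilon/4 - 7(\Dmin + \eta)}{\Dmax} - 100\omega \geq \omega \,, \label{eq:behind}
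\end{align}
so $\pi_{t,1} \leq 1/2$. Either way, the instantaneous regret for the original instance satisfies $R_t \geq \Dmin/3$.

It remains to see that $\tau$ is large. When $\sigma_t \geq 4$, \eqref{eq:decomp} gives $u_{t,b} \geq u_{t,b} - u_{t,2} \geq 0.9\sigma_t - 0.2 \geq e$ for all $b \geq 3$. By Lemma~\ref{lem:tech}(i) and \eqref{eq:behind},
\begin{align*}
W_t \geq \frac{1}{u_{t,2}} = u_{t,1}\prod_{b \geq 3}u_{t,b} \geq \omega e^{k-2} \qquad \text{and so} \qquad \dd\sigma_t = \frac{\omega^2\Dmax^2}{W_t} \leq e^{-k} \,.
\end{align*}
The clock $\sigma_t$ therefore needs at least $e^k$ rounds to reach $6$. Hence $\tau \geq \min(n, e^k)$ on $E$, and
\begin{align}
\E[\Reg_n] \geq \frac{\Dmin}{3}\min(n, e^k)\,\bbP(E) \,. \label{eq:trap}
\end{align}

\paragraph{Step 3: Change of measure}
The relative entropy between Bernoulli distributions with means $1/2 - \epsilon$ and $1/2$ is at most $4\epsilon^2$.
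In tilted rounds $\pi_{t,1} \leq 2\alpha_t/\eta$, and the sum of $\alpha_t$ over these rounds is at most $0.26/\Dmax$. By the chain rule,
\begin{align*}
\KL(\bbQ, \bbP) \leq 4\epsilon^2\,\E_{\bbQ}\left[\sum_{t \text{ tilted}}\pi_{t,1}\right] \leq \frac{3\epsilon^2}{\eta\Dmax} \leq C(1 + L) \,.
\end{align*}
The event $E$ is determined by the history, so the data-processing inequality gives $\KL(\bbQ,\bbP) \geq \bbQ(E)\log(1/\bbP(E)) - \log(2)$.
It follows that $\bbP(E) \geq c\exp(-CL)$, and substituting into \eqref{eq:trap} completes the proof.

\section{Related work and discussion}\label{sec:disc}

Softmax policy gradient with exact gradients was analysed by \citet{mei2020global}. With sampled rewards, almost sure convergence was studied by \citet{mei2023stochastic} for small learning rates and by \citet{mei2024small} for arbitrary constant ones.
Our starting point is the work of \citet{L26cpg,L26dpg}, from which we take the use of the conservation law, the drift of a difference of logits, the form of the good event and the process $\exp(-\theta_{t,a})$.
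The split of $R_t$ into $\pi_t^\star R_t$ and a remainder is due to \citet{baudry2025does}. For two actions, the potential in Lemma~\ref{lem:V} is a truncation of the odds ratio used in that line of work.
When all gaps are equal, \citet{baudry2025does} obtain regret $O(k^2\log(n)/\Dmin)$ with $\eta$ of order $\Dmin/k$. Theorem~\ref{thm:upper} saves a factor of $k$ there.

\paragraph{Horizon-free learning rates}
The closest later work is by \citet{JO26}, who assume a unique optimal action and prove logarithmic regret in the diffusion model for $\eta = O(\Dmin/k)$.
Their bound is of order $\frac{k}{\eta}[\log(n) + (1 + \kappa')^{k-1}]$ for some $\kappa' \geq \kappa$, and they apply the same Lyapunov function in discrete time.
Theorem~\ref{thm:upper} has neither the factor $k$ on the logarithm nor the exponential term, but for large $\kappa$ it can require a smaller learning rate.
Theorem~\ref{thm:rate} shows that this trade-off is real: when $\kappa$ is large, $\eta$ is of order $\Dmin/k$ and $n \geq e^k$, the regret is exponential in $k$.

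\begin{remark}
Up to the numerical constant, our proof also covers the range of \citet{JO26}. Inequality \eqref{eq:master} used only $\eta \leq \Dmin/64$.
By Lemma~\ref{lem:recover}, the bound in Theorem~\ref{thm:upper} therefore holds for every $\eta \leq \Dmin/(512k)$ and every $k^\star$ after adding the term $\frac{2k}{\eta}(1 + 512k/L)^k$.
This term does not depend on $n$, and $512k/L \leq \kappa$ in this range.
\end{remark}

\paragraph{Lower bounds}
\citet{baudry2025does} show that asymptotically logarithmic regret requires $\eta = O(1/k)$, which does not constrain learning rates tuned to the horizon.
The instance in Theorem~\ref{thm:rate} is modelled on that of \citet{L26cpg}, who proved linear regret in continuous time when $k$ is at least logarithmic and $C\Dmin^2 \leq \eta \leq c/k$.
Our result is for the discrete algorithm, and the change of measure, a standard device since \citet{LR85}, lets it reach learning rates that are smaller by the factor $\min(k, \log(n))$.
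The conservation law is used in a related way by \citet{WCLD26} to prove slow escape of the noiseless algorithm from an unfavourable initialisation.

\paragraph{What remains open}
Theorem~\ref{thm:tight} assumes a unique optimal action, and we do not know whether the factor $k^\star$ in Theorem~\ref{thm:upper} is needed.
The term $\sum_a \log(1 + \Dmax/\Delta_a)$ is shown to be tight in the worst case for given $k$ and $\kappa$, but not on every instance.
Theorem~\ref{thm:rate} requires $\kappa$ to exceed a constant, so instances whose gaps are all nearly equal may tolerate larger learning rates over a finite horizon.

\end{document}
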